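# The real alphabet size: asymptotic fingerprinting capacity beyond the Restricted Digit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Boesten and Škorić found that the $q$-ary fingerprinting capacity is asymptotically $(q-1)/(2c^2\ln q)$ when the $c$ colluders can only forward a symbol they received. We determine how much of the factor $q-1$ survives stronger attacks. In every fixed finite attack model, the value of the mutual information game is $(K+o(1))/(2c^2\ln q)$ as $c\to\infty$, without any smoothness assumption on the attack.*

*In the Combined Digit Model, each of $m$ averaged symbols is detected with probability $t_m$, and any other symbol with probability $r$. For all $q$, all $r\le1/2$ and all $r\le t_m\le t_1$, we prove that $K$ is within absolute constant factors of*
$$\max_{s\le q}\ \min\{\lambda_1+\dots+\lambda_s,\ \lambda_s^2/r\},\qquad \lambda_s=\min_{m\le s}m(t_m-r).$$

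*For any noiseless marking rule with output set $\mathcal Y$, we prove $h-1\le K\le\frac h2\ln^2(4|\mathcal Y|+2)$, where $h$ is a Helly number of the rule. The lower bound is exact in the Restricted Digit Model, and the exponent $2$ in the upper bound cannot be lowered.*

## 1 Introduction

### 1.1 Large alphabets and attack models

A fingerprinting scheme gives each recipient a copy of some content in which every segment carries one of $q$ hidden symbols. A coalition of $c$ recipients combines its copies, and the distributor tries to identify a member from the result [5]. The bias-based codes of Tardos [16], extended to general $q$ in [14], do this with length proportional to $c^2$.

The benefit of a large alphabet depends on what the coalition can do inside a segment. In the *Restricted Digit Model* (RDM) it must pass on one of its symbols. Actual attackers can also average symbols, add noise, or treat the parts of a symbol separately. The *Combined Digit Model* (CDM) [15] was introduced to describe averaging and noise.

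### 1.2 Related work: capacity

The capacity of bias-based fingerprinting is studied through a mutual information game [11]. Its binary asymptotics are due to Amiri and Tardos [1] and to Huang and Moulin [8].

Boesten and Škorić [3] obtained $(q-1)/(2c^2\ln q)$ in the RDM, assuming that the attack has a smooth continuum limit. They warned that the attack mechanism can make the "real" alphabet size much smaller than $q$. The extreme case was known: if colluders may erase any segment where they see a difference, no alphabet improves the order of the code length [16].

For the CDM, Boesten and Škorić [4] gave results for $q=2$ and derived equations for $q\ge3$, which they left unsolved. Huang and Moulin [9] extended their continuum analysis to this model. They expressed the asymptotic constant through a functional game and studied its saddle points by variational calculus. To our knowledge, the dependence of this constant on $q$ and on the detector parameters has not been determined, even in order of magnitude. We also know of no criterion saying which marking rules benefit from a large alphabet.

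### 1.3 Contributions and outline

As in [3], *capacity* means the value of the mutual information game. The limit $c\to\infty$ is taken with the attack model fixed.

- In every finite attack model the factor $q-1$ is replaced by a constant $K$, the value of a continuum game (Theorem 1). Such games appear in [3, 4, 9]. Our proof imposes no regularity on the finite-$c$ attacks.
- For every noiseless marking rule, a Helly number determines $K$ up to the square of a logarithm (Theorems 2 and 3).
- For the CDM with $r\le1/2$ and $r\le t_m\le t_1$, we give a formula for $K$ up to absolute constants, uniformly in all parameters (Theorem 6). If also $r>0$ and $m(t_m-r)\ge t_1-r$ for all $m$, we find the exact limit of $K$ as $q\to\infty$ (Theorem 7).
- For orthogonal marks of amplitude $A\ge20$, equal-weight averaging, unit Gaussian noise and the best nonnegative detection threshold, $K$ has order $\min\{q,A\sqrt{\ln A}\}$ (Corollary 1).

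Section 2 sets up the game and Section 3 takes the limit. Section 4 treats marking rules and Section 5 the CDM. Section 6 discusses the results.

## 2 Preliminaries

### 2.1 Notation

The alphabet is $\mathcal Q=[q]=\{1,\dots,q\}$, with $q\ge2$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if this holds in both directions. Mutual information is in nats.

Following [3], a probability vector $p$ on $\mathcal Q$ is written as $p_\alpha=u_\alpha^2$, with $u$ in $\mathbb S=\{u\ge0:\|u\|=1\}$. Functions on $\mathbb S$ are extended to be constant along rays. The gradient $\nabla$ refers to $u$.

### 2.2 The collusion attack

In each segment a bias $p$ is drawn from a distribution $F$. The colluders receive independent symbols $X_1,\dots,X_c$ with law $p$. Their tally vector is $\Sigma$.

A *finite attack model* assigns to each nonempty set $S\subseteq\mathcal Q$ of received symbols a nonempty finite set $\mathcal A(S)$ of actions, with $\mathcal A(S)\subseteq\mathcal A(S')$ whenever $S\subseteq S'$. Each action produces a given probability distribution on a finite output set $\mathcal Y$. Let $\mathcal P(S)$ be the convex hull of the distributions produced by $\mathcal A(S)$. An *attack* assigns to each tally $\sigma$ an output law $\theta_{\cdot|\sigma}\in\mathcal P(\operatorname{supp}\sigma)$.

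We study two families.

**Marking rules.** The action is the output itself, so $\mathcal A(S)\subseteq\mathcal Y$. The RDM is $\mathcal A(S)=S$.

**The Combined Digit Model.** An action is a nonempty set $\psi\subseteq S$. The output consists of independent bits $Y_1,\dots,Y_q$. The probability that $Y_\alpha=1$ is $t_{|\psi|}$ for $\alpha\in\psi$, and $r$ otherwise. We always assume
$$0\le r\le\tfrac12,\qquad r\le t_m\le t_1\le1 .$$

### 2.3 Fingerprinting capacity

Measured in $q$-ary symbols, the capacity is
$$C_c=\frac1{c\ln q}\max_F\min_\theta I(Y;\Sigma\mid P)=\frac1{c\ln q}\min_\theta\max_p I(Y;\Sigma\mid P=p).\tag{1}$$
The second equality is the minimax theorem [13]. It applies because the payoff is continuous, convex in $\theta$ and linear in $F$, and both strategy sets are compact and convex.

### 2.4 Useful lemmas

For nonnegative functions $g=(g_y)$ with locally Lipschitz square roots, put
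$$T[g]=\sum_y\|\nabla\sqrt{g_y}\|^2=\sum_y\frac{\|\nabla g_y\|^2}{4g_y}.$$
Statements about derivatives are meant almost everywhere.

**Lemma 1.**

(a) $T$ is convex, and it does not increase under a channel that is independent of $u$. The same holds for the contribution of each partial derivative. For a product of probability distributions, $T$ is additive.

(b) If $Z=\sum_yg_y>0$, then $T[g/Z]\le T[g]/Z$.

(c) A mixture $g=\sum_i\rho_iP_i$ satisfies $T[g]\le2T'+2\sum_i\rho_iT[P_i]$. Here $T'$ is the value of $T[g]$ when the $P_i$ are frozen at the point under consideration.

(d) A continuous upper bound on $T$ is preserved under locally uniform limits.

*Proof.* The first claims in (a) follow from $(\sum a_i)^2/\sum b_i\le\sum a_i^2/b_i$. For products, the cross terms vanish because $\sum_y\nabla g_y=0$. Normalizing a vector of length $\sqrt Z$ has derivative of operator norm at most $Z^{-1/2}$, which gives (b). For (c), write $\nabla g=\sum P_i\nabla\rho_i+\sum\rho_i\nabla P_i$ and apply convexity to the second sum. In (d), the gradients of the square roots converge weakly and the constraint on them is convex. ∎

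**Lemma 2.** Let $x$ be the absolute value of a centered Gaussian of variance $\sigma^2$. If $f$ is Lipschitz and $f(0)=0$, then $\mathbb E f'(x)^2\ge\sigma^{-2}\,\mathbb E f(x)^2$.

*Proof.* Apply the Gaussian Poincaré inequality to the odd extension of $f$, which has mean zero. ∎

## 3 Analysis of the asymptotic fingerprinting game

### 3.1 The continuum game

A *strategy* is a map $g$ on $\mathbb S$ such that $g(u)\in\mathcal P(\operatorname{supp}u)$ and $\sqrt g$ is Lipschitz. Define
$$K=\inf_g\ \operatorname*{ess\,sup}_{u\in\mathbb S}T[g](u).$$
One strategy draws $\alpha$ from $p$ and plays a fixed action in $\mathcal A(\{\alpha\})$. It shows that $K\le q-1$.

**Lemma 3.** For every $B>K$ there is a strategy with $T\le B$ everywhere, such that each $g_y$ is a smooth function of $p$ and each $g_y^{1/4}$ is Lipschitz in $p$. In particular, $\sqrt g$ is continuously differentiable.

*Proof.* Take a strategy $g^0$ with $T\le B_0<B$. The map $x\mapsto g^0(x_+)$ has $T\le B_0/\|x_+\|^2$ where $x_+\ne0$. Indeed, by Fubini's theorem this bound holds for $g^0(x_++z)$ for almost every positive vector $z$, and Lemma 1(d) lets $z$ tend to $0$.

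Let $\zeta$ be the standard smooth bump density, supported in the ball of radius $\delta$. It satisfies $\|\nabla\zeta\|=O(\zeta^{3/4})$. For small $\delta$ and $u$ near $\mathbb S$, put
$$g(u)=\int g^0\big((x-2\delta\mathbf 1)_+\big)\,\zeta(u-x)\,dx .$$
The restriction to $\mathbb S$ is a strategy, since the sets $\mathcal P(S)$ are convex and increasing. By convexity, $T[g]\le B_0/(1-3\delta\sqrt q)^2$, which is at most $B$ for small $\delta$.

The integral does not depend on $u_\alpha$ while $u_\alpha<\delta$, so it is smooth in $p$. Finally, Hölder's inequality and $g^0_y\le1$ give $\|\nabla g_y\|=O(g_y^{3/4})$. ∎

We call such strategies *regular*. They can be restricted to faces and submanifolds of $\mathbb S$ without increasing $T$.

### 3.2 The large-coalition limit

**Theorem 1.** In every finite attack model, $\displaystyle\lim_{c\to\infty}2c^2\ln q\;C_c=K$.

*Proof.* Appendix A shows that the upper limit is at most $K$.

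Conversely, suppose that $2c^2\ln q\,C_c\le B$ for infinitely many $c$. For each such $c$ take an optimal attack in (1), and let $\tau(p)\in\mathcal P(\operatorname{supp}p)$ be the law of $Y$ given $p$.

Write $D_\alpha$ for the derivative in $p$ in the direction $e_\alpha-p$. Since $\tau$ is the diagonal of a symmetric $c$-linear form, the law of $Y$ given $X_1=\alpha$ is $\tau+D_\alpha\tau/c$. Independence of the $X_i$ gives, at every $p$,
$$I(Y;X_1)\le\frac1cI(Y;\Sigma)\le\frac B{2c^2}.$$
The inequality $a\ln(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$ now yields
$$\sum_{\alpha,y}p_\alpha\frac{(D_\alpha\tau_y)^2}{\max\{\tau_y,\ \tau_y+D_\alpha\tau_y/c\}}\le B.\tag{2}$$

The denominators are at most $1$, and $\partial\tau/\partial u_\alpha=2u_\alpha D_\alpha\tau$. Hence the maps $\tau$ are uniformly Lipschitz on $\mathbb S$. A subsequence converges uniformly to some $g$ with $g(u)\in\mathcal P(\operatorname{supp}u)$.

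Fix $\eta>0$ and a compact subset of the interior of $\mathbb S$. On this subset $|D_\alpha\tau_y|/c\le\eta$ for large $c$, so (2) gives $T[\tau+\eta]\le B$. Let $c\to\infty$ and then $\eta\to0$. By Lemma 1(d), $g$ is a strategy with $T\le B$. Thus $K\le B$. ∎

Comparison with [3] suggests calling $K+1$ the *real alphabet size* of the model.

## 4 Asymptotic capacity of a marking rule

### 4.1 The Helly number

Consider a marking rule, and put $\mathcal A(\emptyset)=\emptyset$. The *depth* of an output is the least mass that must be withheld to forbid it:
$$\operatorname{dep}_y(p)=\min\{p(\mathcal Q\setminus S):y\notin\mathcal A(S)\}.$$
Define $h\in[1,q]$ by
$$\frac1h=\min_p\max_y\operatorname{dep}_y(p).$$

Suppose that $\mathcal A$ is a closure operator on $\mathcal Q$, so that $S\subseteq\mathcal A(S)=\mathcal A(\mathcal A(S))$. Then $h$ equals the usual Helly number $H$, the largest size of a minimal family of closed sets with empty intersection.

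This is the classical centerpoint argument [12]. Any $H$ closed sets of mass greater than $1-1/H$ meet. Hence all such sets share a point, and its depth is at least $1/H$. Conversely, take a minimal family $F_1,\dots,F_H$ and points $x_i\in\bigcap_{j\ne i}F_j$. Under the uniform law on these points, every depth is at most $1/H$.

For example:

- The RDM has $h=q$.
- Symbols made of independently attackable $b$-ary parts have $h=b$.
- If the colluders may output any symbol between their smallest and largest one, then $h=2$.
- If the symbols affinely span a $d$-dimensional space, and any symbol in the affine hull of $S$ is allowed, then $h=d+1$.

### 4.2 Lower and upper bounds

**Theorem 2.** Every marking rule has $K\ge h-1$.

*Proof.* We may assume $h>1$. Let $p^*$ attain the minimum defining $h$, and restrict a regular strategy $g$ to the face spanned by $\operatorname{supp}p^*$. Draw $p$ from the Dirichlet distribution with parameters $hp^*_\alpha/2$. For uniform $p^*$, this is one of the bias distributions of [14].

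Fix $y$. There is a set $R\subseteq\operatorname{supp}p^*$ with $p^*(R)\le1/h$ such that $g_y=0$ whenever $p(R)=0$. If $R$ is empty, then $g_y$ vanishes on the face and can be ignored.

Otherwise put $a=hp^*(R)/2\le1/2$ and $b=h/2-a\ge(h-1)/2$. Write $p(R)=\sin^2\vartheta$, and condition on the proportions of $p$ inside $R$ and outside $R$. Then $u$ moves along a unit-speed arc, and $\vartheta$ has density proportional to
$$w=\sin^{2a-1}\vartheta\,\cos^{2b-1}\vartheta .$$
Let $f=\sqrt{g_y}$ on this arc, and let $v=2(1-a)\cot\vartheta$. Differentiation gives $(vw)'=-(v^2+4b(1-a))w$. Since $f$ is Lipschitz and $f(0)=0$, the product $f^2vw$ vanishes at both ends. Integrating by parts,
$$0\le\int(f'-vf)^2w=\int f'^2w-4b(1-a)\int f^2w .$$
As $4b(1-a)\ge h-1$, we obtain $\mathbb E\|\nabla\sqrt{g_y}\|^2\ge(h-1)\mathbb E g_y$. Summing over $y$ gives $\mathbb ET\ge h-1$. ∎

For the RDM this recovers the value $q-1$ of [3].

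The next attack is a form of the exponential mechanism [10]. Depth has also been used as a score for private centerpoints [2].

**Theorem 3.** Every marking rule has $K\le\frac h2\ln^2(4|\mathcal Y|+2)$.

*Proof.* The function $z_y=\sqrt{\operatorname{dep}_y}$ is a minimum of norms of coordinate projections of $u$, so it is $1$-Lipschitz. It vanishes when $y$ is forbidden.

Take $g_y$ proportional to $\sinh^2(\beta z_y)$, where $\beta=\sqrt h\,\operatorname{arsinh}\sqrt{|\mathcal Y|}$. Some $z_y$ is at least $h^{-1/2}$, so the normalizing sum $Z$ is at least $|\mathcal Y|$. Lemma 1(b) gives
$$T\le\frac{\beta^2}Z\sum_y\cosh^2(\beta z_y)=\beta^2\Big(1+\frac{|\mathcal Y|}Z\Big)\le2\beta^2 .$$
Finally, $2\operatorname{arsinh}\sqrt n\le\ln(4n+2)$. ∎

### 4.3 The exponent of the logarithm

The following example combines error-tolerant marking, as in [7], with a quadratic effect similar to the one known in replicable learning [6].

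**Proposition 1.** For infinitely many $q$ there is a marking rule with $\mathcal Y=\mathcal Q$, $h\lesssim1$ and $K\gtrsim(\ln q/\ln\ln q)^2$.

*Proof.* Let $\mathcal Q=[d]^d$. Allow $y$ if $y_i\in\{x_i:x\in S\}$ for all but at most $d/10$ positions $i$.

*The bound on $h$.* Given $p$, draw the $y_i$ independently from its marginals, and let $E_i=\{x:x_i=y_i\}$. Forbidding $y$ requires withholding $\bigcup_{i\in I}E_i$ for some $I$ with $|I|>d/10$.

Build this union one set at a time. Call a step bad if the current mass is below $\eta=2^{-42}$ and grows by less than $\eta/d$. There are only $d$ values of $y_i$, so each step is bad with conditional probability at most $2\eta$.

The probability that some $I$ has at least $d/20$ bad steps is at most $4^d(2\eta)^{d/20}<1$. Hence some $y$ has depth at least $\eta/20$.

*The bound on $K$.* Restrict a regular strategy with $T\le B$ to product biases $u=u^{(1)}\otimes\dots\otimes u^{(d)}$. Let $T_i$ be the value of $T$ for the law of $Y_i$ as a function of $u^{(i)}$ alone. The directions belonging to different factors are orthogonal, so $\sum_iT_i\le B$.

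Let the $x^{(i)}$ be the positive parts of independent standard Gaussian vectors. Put $u^{(i)}=x^{(i)}/\|x^{(i)}\|$, with any fixed choice when $x^{(i)}=0$. Define
$$\Phi_{i\alpha}=\|x^{(i)}\|\sqrt{\Pr[Y_i=\alpha\mid u]},$$
and let $\Phi^0_{i\alpha}$ be its value with $x^{(i)}_\alpha$ set to zero.

We have $\sum_\alpha\|\nabla_{x^{(i)}}\Phi_{i\alpha}\|^2=T_i+1$. Therefore Lemma 2 gives
$$B+d\ge\sum_{i,\alpha}\mathbb E(\Phi_{i\alpha}-\Phi^0_{i\alpha})^2 .$$
Now $\sum\mathbb E\Phi_{i\alpha}^2=d^2/2$. The marking rule and Cauchy–Schwarz give, for large $d$,
$$\sum_{i,\alpha}\mathbb E(\Phi^0_{i\alpha})^2=2\sum_i\mathbb E\big[\|x^{(i)}\|^2;\ x^{(i)}_{Y_i}=0\big]\le2\sqrt{d/10}\,\sqrt{d\,\mathbb E\|x^{(1)}\|^4}\le0.64\,\frac{d^2}2 .$$
The triangle inequality yields $B\ge d^2/50-d$. Since $d\ge\ln q/\ln\ln q$, the claim follows. ∎

## 5 Asymptotic capacity of the Combined Digit Model

Averaging $m$ symbols causes $m(t_m-r)$ detections beyond the noise level, in expectation. Define
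$$\lambda_s=\min_{m\le\min(s,q)}m(t_m-r),\qquad\Lambda_s=\lambda_1+\dots+\lambda_s,$$
$$N_{\rm eff}=\max_{s\le q}\ \min\{\Lambda_s,\ \lambda_s^2/r\}.$$
For $r=0$ the second entry of the minimum is omitted. The sequences $\lambda_s$ and $\Lambda_s/s$ are nonincreasing and bounded by $1$.

### 5.1 A lower bound for every strategy

We use a bias under which different symbols have different typical probabilities. A coalition that averages many symbols is then forced to use rare ones.

**Theorem 4.** $K\ge N_{\rm eff}/448$.

*Proof.* Take a regular strategy with $T\le B$. Put
$$e_\alpha=\Pr[Y_\alpha=1]-r,\qquad f_\alpha=\sqrt{r+e_\alpha}-\sqrt r .$$
Both vanish when $u_\alpha=0$. Applying Lemma 1(a) separately to each partial derivative gives $\sum_\alpha(\partial_\alpha f_\alpha)^2\le B$.

Along an edge of $\mathbb S$, the function $f_\alpha$ goes from $0$ to its largest possible value $\sqrt{t_1}-\sqrt r$. Hence $f_\alpha\le\frac\pi2\sqrt B$ everywhere. The functions $\Phi_\alpha(x)=\|x\|f_\alpha(x/\|x\|)$ therefore satisfy
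$$\sum_\alpha(\partial_\alpha\Phi_\alpha)^2\le(1+\pi/2)^2B\le7B.\tag{3}$$

Fix $s\le q$ with $\lambda_s>0$; other values of $s$ do not affect $N_{\rm eff}$. Put $n=\lceil s/2\rceil$, $\mu_i=\lambda_{2i-1}$ and $M=\sum_{i\le n}\mu_i$. Then $M\ge\Lambda_s/2$. We use only biases supported on $[n]$.

If $\psi\subseteq[n]$ has $m$ elements, at least $m/2$ of them satisfy $2i-1\ge m$. For these, $\mu_i\le m(t_m-r)$. Thus $\sum_{i\in\psi}(t_m-r)/\mu_i\ge1/2$. Averaging over the action gives
$$\sum_{i\le n}e_i/\mu_i\ge\tfrac12 .$$

Let $G=\sum_{i\le n}f_i^2/\mu_i$. We have $e_i=f_i^2+2\sqrt r f_i$ and $\sum1/\mu_i\le M/\lambda_s^2$. Cauchy–Schwarz gives
$$\tfrac12\le G+2\sqrt{rGM}/\lambda_s .$$
One of the two terms is at least $1/4$. Hence, at every bias supported on $[n]$,
$$MG\ge\min\{M/4,\ \lambda_s^2/(64r)\}.\tag{4}$$

Let $x_1,\dots,x_n$ be the absolute values of independent centered Gaussians with variances $\mu_i/M$, and set the other coordinates to zero. By (3) and Lemma 2,
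$$7B\ge\mathbb E\big[\|x\|^2MG\big].$$
Since $\mathbb E\|x\|^2=1$, (4) proves the theorem. ∎

### 5.2 A matching attack

We first compute the cost of *interleaving*, in which a single symbol is drawn from $p$.

**Lemma 4.** Let $r>0$. Suppose that a symbol drawn from $p$ is detected with probability $t\ge r$, and every other symbol with probability $r$, independently. Then
$$T\le\frac{(t-r)^2}{r(1-r)} .$$

*Proof.* Let $L_\alpha$ be the likelihood ratio of the output given symbol $\alpha$, relative to pure noise. It takes the values $a=t/r$ and $b=(1-t)/(1-r)$.

Put $S_k=\sum_\alpha p_\alpha L_\alpha^k$. Then $T+1=\mathbb E[S_2/S_1]$, where the expectation is under pure noise and $0/0=0$. We have $S_2=(a+b)S_1-ab$ and $\mathbb ES_1=1$. Jensen's inequality gives $T\le a+b-ab-1=(a-1)(1-b)$. ∎

**Theorem 5.**

(i) $K\lesssim\Lambda_q$.

(ii) If $r>0$, $2\le m\le q$ and $m(t_m-r)=\lambda_m$, then $K\lesssim\Lambda_{m-1}+\lambda_m^2/r$.

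*Proof.* The attack selects a scale $2^j$ and averages symbols from roughly the $2^j$ most probable ones. For (ii), it also groups rare symbols into classes by hashing.

*Step 1: scales.* Given a partition of $\mathcal Q$, let $v_\beta$ be the square root of the mass of class $\beta$. Sort these numbers as $v_{(1)}\ge v_{(2)}\ge\cdots$, padded with zeros. For $j\ge0$ set
$$a_j=2^{-j}\sum_{2^j\le i<2^{j+1}}v_{(i)},\qquad b_j=a_j-a_{j+1},\qquad\omega_j=2^jb_j^2 .$$
The map $u\mapsto(2^{j/2}a_j)_j$ is $1$-Lipschitz into $\ell_2$. Hence $u\mapsto(\sqrt{\omega_j})_j$ is $2$-Lipschitz.

Since $2^{j/2}a_j=\sum_{i\ge j}2^{-(i-j)/2}\sqrt{\omega_i}$, Young's convolution inequality gives
$$\sum_{j\ge J}2^ja_j^2\le12\sum_{j\ge J}\omega_j .$$
The mass of rank block $j$ is at least $\omega_j$, and that of block $j+1$ is at most $2^{j+1}a_j^2$. Writing $R_J$ for the mass at ranks $2^J$ and higher, we obtain
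$$\sum_{j\ge0}\omega_j\ge\frac1{36},\qquad\frac{R_{J+1}}{24}\le\sum_{j\ge J}\omega_j\le R_J.\tag{5}$$

*Step 2: modes.* A *mode* consists of a partition, a scale $j$, a number $\bar m$ and a coefficient $\kappa$. Put $\bar\lambda=\bar m(t_{\bar m}-r)$.

A *plain mode* uses the partition into singletons and $\kappa=1$. Its number $\bar m\le\lceil2^{j-1}\rceil$ is chosen so that $\bar\lambda=\lambda_{\lceil2^{j-1}\rceil}$. For (i), we use the plain modes with $2^j\le q$.

For (ii), choose $J$ with $64m\le2^J<128m$, and use the plain modes with $j<J$. Add a *hashed mode* for every map $\mathcal Q\to[2^J]$ and every $j$ with $J-5\le j\le J$. Its classes are the fibers of the map, its number is $\bar m=m$, and its coefficient is $\kappa=2^{-Jq}$.

Let $L=\Lambda_q$ in case (i) and $L=\Lambda_{m-1}$ in case (ii). Monotonicity of $\lambda_s$ and $\Lambda_s/s$ gives
$$\sum_{\rm modes}\kappa\,2^j\bar\lambda\lesssim L.\tag{6}$$

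*Step 3: the total weight.* We claim that $Z=\sum_{\rm modes}\kappa\omega_j\gtrsim1$. In case (i) this is (5).

In case (ii), compute $R_J$ for the partition into singletons. The plain modes contribute at least $1/36-R_J$.

For the hashed modes, cap the entries of $p$ at its $2^J$-th largest entry. The capped vector has total mass $V\ge R_J$ and entries at most $2^{-J}V$. Under a uniformly random map, the sum of its squared class masses has expectation at most $2^{1-J}V^2$.

With probability at least $1/2$, that sum is at most $2^{2-J}V^2$. In this event any $2^{J-4}$ classes carry at most $V/2$ of the capped mass. By (5), the hashed modes therefore contribute at least $V/96\ge R_J/96$. This proves the claim.

*Step 4: the strategy.* Choose a mode with probability $\rho=\kappa\omega_j/Z$. Activate its classes independently with probabilities
$$w_\beta=\min\Big\{1,\ \frac{(v_\beta-a_{j+1})_+}{b_j}\Big\}^2 .$$
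At least $2^j$ classes have $w_\beta=1$, and fewer than $2^{j+2}$ have $w_\beta>0$.

Choose $\bar m$ active classes uniformly. From each, draw one symbol with probability proportional to $p$. These symbols form $\psi$, which is contained in $\operatorname{supp}p$.

The resulting output law $g$ is semialgebraic. It is also continuous, because the weight of a mode or class tends to zero wherever its rule becomes undefined. A bound on $T$ almost everywhere will therefore make $\sqrt g$ Lipschitz.

We represent the detector as follows. Retain each element of $\psi$ independently with probability $\varepsilon=(t_{\bar m}-r)/(1-r)$, and then add every symbol independently with probability $r$. Given the mode, the number $\ell$ of retained symbols is binomial and independent of $u$, with
$$\mathbb E\ell\le2\bar\lambda,\qquad\mathbb E\ell^2\le6\bar\lambda .$$

Two applications of Lemma 1(c) give
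$$T[g]\le2T_1+4\sum_{\rm modes}\rho\,(T_2+T_3).$$
Here $T_1$ accounts for the choice of mode, $T_2$ for the choice of classes, and $T_3$ for the choices inside the classes.

*Step 5: the choice of mode.* Freeze the later choices. The output is then obtained by a fixed channel from a variable that records the mode if $\ell>0$, and equals a blank $*$ otherwise. Let $\eta=\Pr[\ell>0\mid\text{mode}]\le2\bar\lambda$.

By Steps 1 and 3, the vector $(\sqrt\rho)$ is Lipschitz into $\ell_2$ with an absolute constant, and $\|\nabla\sqrt\rho\|^2\lesssim\kappa+\rho$. By (6), the nonblank values contribute
$$\sum\eta\,\|\nabla\sqrt\rho\|^2\lesssim\sum\kappa\bar\lambda+\lambda_1\lesssim L .$$

The function $\sqrt{\Pr[*]}=(\sum(1-\eta)\rho)^{1/2}$ is also Lipschitz with an absolute constant. This suffices when $\lambda_1\ge1/4$. Otherwise $\Pr[*]\ge1/2$ and $\|\nabla\Pr[*]\|=\|\nabla\sum\eta\rho\|\lesssim\lambda_1$. In both cases $T_1\lesssim L$.

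*Step 6: the choice of classes.* Fix the mode and freeze the laws inside the classes. The output is a fixed channel applied to the set $D$ of classes whose symbol is retained.

Given $\ell$, the set $D$ is a uniform $\ell$-subset of the active classes. If $n$ denotes the number of active classes, then
$$\Pr[D\mid\ell]=H_D\prod_{\beta\in D}w_\beta,\qquad H_D=\mathbb E\Big[\tbinom n\ell^{-1}\ \Big|\ D\text{ is active}\Big].$$

Only classes with $0<w_\beta<1$ contribute derivatives, and for them $\|\nabla\sqrt{w_\beta}\|\le2/b_j$. Activating one more such class multiplies $\binom n\ell^{-1}$ by $1-\ell/(n+1)$. Here $n\ge2^j$ and $\ell/(n+1)\le1/2$. Consequently
$$\Big|\frac{\partial\ln H_D}{\partial w_\beta}\Big|\le\frac{2\ell}{2^j},\qquad\|\nabla\ln H_D\|\le\frac{32\ell}{b_j}.$$

Also $\Pr[\beta\in D\mid\ell]\le w_\beta\ell/2^j$. By Cauchy–Schwarz, conditionally on $\ell$,
$$\mathbb E\Big\|\sum_{\beta\in D}\nabla\ln w_\beta\Big\|^2\le\ell\sum_{\beta:\,w_\beta>0}\frac{w_\beta\ell}{2^j}\cdot\frac{16}{b_j^2w_\beta}\le\frac{64\ell^2}{b_j^2}.$$
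Thus $T_2\lesssim\mathbb E\ell^2/b_j^2\lesssim\bar\lambda/b_j^2$. Since $\rho\lesssim\kappa2^jb_j^2$, (6) gives $\sum\rho T_2\lesssim L$.

*Step 7: the choices inside the classes.* In a plain mode $T_3=0$. This completes (i).

In a hashed mode, the detectors of different classes are independent once the chosen classes are fixed. By Lemma 4 and scaling, a chosen class $\beta$ costs at most $2\lambda_m^2/(m^2rv_\beta^2)$. It is chosen with probability at most $w_\beta m/2^j$, and $w_\beta\le v_\beta^2/b_j^2$. Hence
$$T_3\le\frac{8\lambda_m^2}{m\,r\,b_j^2}.$$
Since $2^j<128m$ and the hashed coefficients sum to $6$, we get $\sum\rho T_3\lesssim\lambda_m^2/r$. This completes (ii). ∎

### 5.3 The capacity

The two bounds combine into the main result.

**Theorem 6.** In the Combined Digit Model with $q\ge2$, $0\le r\le1/2$ and $r\le t_m\le t_1\le1$,
$$\lim_{c\to\infty}2c^2\ln q\;C_c\ \asymp\ \max_{s\le q}\ \min\Big\{\lambda_1+\dots+\lambda_s,\ \frac{\lambda_s^2}r\Big\}.$$
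The implied constants do not depend on $q$, $r$ or the $t_m$.

*Proof.* By Theorems 1 and 4, it remains to show $K\lesssim N_{\rm eff}$. If $\Lambda_q\le N_{\rm eff}$, use Theorem 5(i).

Otherwise let $s$ be the least index with $\Lambda_s>N_{\rm eff}$. Then $r>0$, $\lambda_s^2/r\le N_{\rm eff}$ and $\Lambda_{s-1}\le N_{\rm eff}$. Choose $m\le s$ with $m(t_m-r)=\lambda_s$, so that $\lambda_m=\lambda_s$. Use Lemma 4 if $m=1$, and Theorem 5(ii) if $m\ge2$. ∎

*Remark.* Take $r=0$ and $t_m=m^{-\beta}$, with $\beta\ge0$ fixed. Then $K$ has order $q$ for $\beta\le1$, order $q^{2-\beta}$ for $1<\beta<2$, order $\ln q$ for $\beta=2$, and order $1$ for $\beta>2$.

### 5.4 An exact large-alphabet limit

When averaging never reduces the expected number of detections, we can find the constant. Write $K_q$ to show the alphabet size.

**Theorem 7.** Fix $0<r\le1/2$ and a sequence with $r\le t_m\le t_1$ and $m(t_m-r)\ge t_1-r$ for all $m$. Then
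$$\lim_{q\to\infty}K_q=\frac{(t_1-r)^2}{r(1-r)} .$$

*Proof.* Call the right-hand side $\chi^2$. Lemma 4 gives $K_q\le\chi^2$.

Take a regular strategy with $T\le B=K_q+1/q$. With $e_\alpha$ as in Theorem 4, put
$$\Theta_\alpha=\int_0^{e_\alpha}\frac{dz}{\sqrt{(r+z)(1-r-z)}} .$$
Regard $\Theta_\alpha$ as a function of unnormalized masses $x$, where $p=x/\|x\|_1$. Applying Lemma 1(a) to the bit $Y_\alpha$ and the $\alpha$-th partial derivative gives
$$\sum_\alpha x_\alpha\Big(\frac{\partial\Theta_\alpha}{\partial x_\alpha}\Big)^2\le\frac B{\|x\|_1}.\tag{7}$$

Fix $L>1$. Let the $x_\alpha$ be independent, with density $f$ and tail function
$$\bar F(z)=\begin{cases}1-\sqrt z/2,&0\le z\le1,\\ 1/(2z),&1\le z\le L,\\ (2L-z)/(2L^2),&L\le z\le2L.\end{cases}$$
Direct integration gives
$$\mathbb Ex_\alpha\ge\tfrac12\ln L,\qquad\int_0^{2L}\frac{\bar F(z)^2}{zf(z)}\,dz\le\tfrac12\ln L+9 .$$

Since $\Theta_\alpha=0$ at $x_\alpha=0$, we have $\mathbb E\Theta_\alpha=\mathbb E[(\bar F/f)(x_\alpha)\,\partial\Theta_\alpha/\partial x_\alpha]$. Cauchy–Schwarz and (7) imply
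$$\Big(\sum_\alpha\mathbb E\Theta_\alpha\Big)^2\le B\;\mathbb E\Big[\frac q{\|x\|_1}\Big]\Big(\tfrac12\ln L+9\Big).\tag{8}$$

Now let $q\to\infty$. The expectation on the right tends to $1/\mathbb Ex_1$. Uniform integrability holds because, for $q\ge8$, the AM–GM inequality bounds the second moment of $q/\|x\|_1$ by $(\mathbb Ex_1^{-1/4})^8<\infty$.

On the left, $\sum e_\alpha\ge t_1-r$ by hypothesis. Moreover $e_\alpha\lesssim\sqrt{Bp_\alpha}$, since $e_\alpha$ is $2\sqrt B$-Lipschitz on $\mathbb S$ and vanishes at $u_\alpha=0$. Hence $\max e_\alpha\to0$ in probability, and $\liminf\sum\mathbb E\Theta_\alpha\ge\chi$.

Thus (8) gives $\chi^2\le(1+18/\ln L)\liminf K_q$. Let $L\to\infty$. ∎

### 5.5 Threshold detection in Gaussian noise

Let $\varphi$ and $Q$ be the standard Gaussian density and upper tail function. Orthogonal marks of amplitude $A$ in unit noise, detected with threshold $\tau\ge0$, give the CDM with
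$$r=Q(\tau),\qquad t_m=Q(\tau-A/m).$$

**Corollary 1.** For $A\ge20$ and $q\ge2$,
$$\sup_{\tau\ge0}K\asymp\min\{q,\ A\sqrt{\ln A}\}.$$

*Proof.* Define $\tau_0>2$ by $A\varphi(\tau_0)=1$, so that $\tau_0\asymp\sqrt{\ln A}$. We use
$$m(t_m-r)=m\int_{\tau-A/m}^\tau\varphi,\qquad\frac{\varphi(\tau)}{2\tau}\le Q(\tau)\le\frac{\varphi(\tau)}\tau\quad(\tau\ge1).$$

At $\tau=\tau_0$, the quantity $m(t_m-r)$ is at least $1$ if $A/m\le2\tau_0$, and at least $m(1-2r)$ otherwise. Thus all $\lambda_s\ge1/2$. Since $1/r\ge A\tau_0$, we get $N_{\rm eff}\gtrsim\min\{q,A\tau_0\}$.

Conversely, $N_{\rm eff}\le q$ always. For $\tau\le\tau_0$, we have $N_{\rm eff}\le1/r\le2A\tau_0$.

For $\tau>\tau_0$, put $m=\lceil A\tau_0\rceil$. Indices $s<m$ have $\Lambda_s\le A\tau_0$. Indices with $m\le s\le q$ have $\lambda_s\le A\varphi(\tau)e^{\tau/\tau_0}$, and hence
$$\lambda_s^2/r\le2A^2\tau\varphi(\tau)e^{2\tau/\tau_0}\le2e^2A\tau_0 .$$
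The last step holds because the middle expression decreases for $\tau\ge\tau_0$. Theorem 6 finishes the proof. ∎

At $\tau=\tau_0$ the hypothesis of Theorem 7 holds as well. For that threshold, $\lim_{q\to\infty}K_q=(1+o(1))A\sqrt{2\ln A}$ as $A\to\infty$.

## 6 Discussion

Theorems 2 and 3 say when a large alphabet gives a polynomial gain under a noiseless marking rule. If $|\mathcal Y|$ is polynomial in $q$ and $\beta>0$, then $K=q^{\beta+o(1)}$ exactly when $h=q^{\beta+o(1)}$.

Theorem 6 gives a design rule for averaging attacks. Up to constant factors, the $s$-th symbol contributes $\lambda_s$ to the real alphabet size, until the total reaches the noise limit $\lambda_s^2/r$. Further symbols then improve $K$ by at most a constant factor. With Gaussian noise and a well-chosen threshold, this point comes at about $A\sqrt{\ln A}$ symbols.

The results have three limitations.

- They concern the game (1) as $c\to\infty$ with the model fixed. We do not estimate how large $c$ must be.
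- The constants in Theorem 6 are not sharp. For the CDM, we obtain an exact constant only in the regime of Theorem 7.
- The CDM allows equal-weight averages and binary detector outputs. Finite models with unequal weights or finer outputs are covered by Theorem 1, but we have not evaluated them.

Finally, the rule in Proposition 1 is not a closure operator. We do not know whether closure rules always satisfy $K\lesssim h\ln q$. If they do, the Helly number alone bounds their asymptotic capacity per $q$-ary symbol.

## A Uniform expansion of the mutual information

Let $B>K$. Take $g$ from Lemma 3, viewed as a function of $p$, and use the attack $\theta_{\cdot|\sigma}=g(\sigma/c)$. In this appendix, constants may depend on the model and on $g$, but not on $p$ or $c$.

Put $W_y=g_y(\Sigma/c)$ and $\xi=\|\Sigma/c-p\|$. For each fixed $k$, we have $\mathbb E\xi^k=O(c^{-k/2})$. The mutual information at $p$ is $\sum_yI_y$, where
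$$I_y=\min_{b>0}\ \mathbb E\big[W_y\ln(W_y/b)-W_y+b\big],$$
and $I_y=0$ if $W_y$ vanishes almost surely.

Fix $\eta>0$ and write $a=g_y(p)^{1/4}$.

Suppose first that $a\le\eta$. Since $g_y^{1/4}$ is Lipschitz, $|W_y-a^4|=O(a^3\xi+\xi^4)$. Taking $b=a^4+c^{-2}$ gives
$$I_y\le\frac{\mathbb E(W_y-b)^2}b=O\Big(\frac{\eta^2}c+\frac1{c^2}\Big).$$

Suppose next that $a>\eta$, and take $b=g_y(p)$. For $x\ge-1$,
$$(1+x)\ln(1+x)-x\le x^2/2+|x|^3 .$$
Taylor's theorem and the multinomial covariance now give
$$I_y\le\frac{\operatorname{Var}_{\alpha\sim p}(\partial g_y/\partial p_\alpha)}{2c\,g_y(p)}+O_\eta(c^{-3/2})=\frac{\|\nabla\sqrt{g_y}\|^2}{2c}+O_\eta(c^{-3/2}).$$

Summing over $y$, we obtain
$$\limsup_{c\to\infty}\ 2c\max_pI(Y;\Sigma\mid P=p)\le B+O(\eta^2).$$
Let $\eta\to0$ and then $B\to K$. By (1), $\limsup_{c\to\infty}2c^2\ln q\;C_c\le K$. ∎
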